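\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\EMD}{{\rm EMDUnifrac}}
\newcommand{\DA}{{\rm DiffAbund}}

\begin{document}

\title[EMDUnifrac runs downhill]{EMDUnifrac runs downhill: A short proof of
correctness for the linear time computation of the Unifrac metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The EMDUnifrac algorithm of McClelland and Koslicki compares two microbial
communities in one pass over a phylogenetic tree, returning their earth mover's
distance together with a minimizing flow. Existing proofs for algorithms of this
kind bound the cost of a flow separately at each edge and then show that every
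bound is met. We give a proof that needs neither step. A run of the algorithm
tilts each edge up or down, and in the tilted tree all of the mass it moves
travels straight downhill. Every flow loses the same total height, so none can be
cheaper. The proof involves no subtree totals, no closed formula for the distance
and no duality theorem, and it holds for any distributions on the nodes of any
finite tree with nonnegative branch lengths.
\end{abstract}

\maketitle

\section{Introduction}

Comparing microbial communities calls for a distance that accounts for how closely
their members are related, and the weighted Unifrac distance
\cite{lozupone} is a standard choice. Evans and Matsen \cite{evans} identified it
with the earth mover's distance on the phylogenetic tree. McClelland and Koslicki
\cite{mk} then gave an algorithm, EMDUnifrac, which also reports where the mass is
moved, and so which operational taxonomic units (OTUs) account for the distance.
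Their main result \cite[Theorem 4.4]{mk} is that this algorithm returns the
distance and a minimizing flow. Matching from the leaves toward the root is a well
known method (see \cite{backurs}, which refers to \cite{kalantari}), and it and its
relatives have been analyzed several times \cite{kgw,kgbw,mpv,peyre,sv}.

In this article, we prove the theorem of McClelland and Koslicki from the stopping
rule of the algorithm's inner loop: surpluses and deficits never leave a node
together. This rule lets us attach to the nodes heights that certify optimality.
Certificates of this kind go back to Kantorovich \cite{kantorovich}, and the
particular heights that arise are known optimal potentials on a tree
\cite{evans,mp,jk,bf}. Our contribution is the proof obtained by reading them off
the run of the algorithm, which makes the usual edge-by-edge analysis unnecessary.

We first describe the idea, then illustrate it on a small tree and compare it with
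earlier arguments. Finally, we state the algorithm, prove it correct, and determine
its time and space requirements. Section \ref{sec:proof} depends on the preceding
sections only for the definitions in the next paragraph.

\section{Identifying a minimizing flow}

Let $T$ be a finite tree with nonnegative branch lengths, let $D_{j,k}$ be the
length of the path between the nodes $j$ and $k$, and let $P$ and $Q$ be
probability distributions on the nodes. A \textit{flow} is a nonnegative matrix $N$
with row sums $P$ and column sums $Q$. Writing $\Gamma(P,Q)$ for the set of flows,
the earth mover's distance is
\begin{equation}\label{eq:emd}
\EMD(P,Q)=\min_{N\in\Gamma(P,Q)}\sum_{j,k\in T}D_{j,k}N_{j,k},
\end{equation}
and a flow attaining the minimum is called \textit{minimizing}.

Picture the branches as rigid rods joined by hinges, and hold every rod vertically,
pointing either up or down. Mass that moves from one node to another travels at
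least as far as it drops. The total drop is the same for all flows, being the mean
height of $P$ minus the mean height of $Q$. This leads to the following test:
\begin{quote}
If the tree can be held so that all of the mass in a flow travels straight down,
then that flow is minimizing.
\end{quote}
As we will see, EMDUnifrac decides which way to hold each rod at the moment it
processes that rod.

\section{Application to a small tree}

Let the leaves $1,2$ have parent $5$, the leaves $3,4$ have parent $6$, and the
nodes $5,6$ have the root $7$ as parent. The data are in the first three rows
below.
\[
\begin{array}{l|ccccccc}
\text{node} & 1&2&3&4&5&6&7\\ \hline
\text{length of branch to parent} & 1&2&1&3&2&1&\\
P & 1/2&0&1/2&0&0&0&0\\
Q & 0&1/4&0&3/4&0&0&0\\ \hline
\text{passed to parent} & +1/2&-1/4&+1/2&-3/4&+1/4&-1/4&\\
\text{height} & 3&0&0&-4&2&-1&0
\end{array}
\]
The algorithm sets $M_{1,2}=1/4$ at node $5$, $M_{3,4}=1/2$ at node $6$, and
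$M_{1,4}=1/4$ at the root. We hold a node above its parent if it passes on a
surplus, and below its parent otherwise. The three moves have lengths $3$, $4$ and
$7$, and these are also their drops. The cost is therefore the difference of the
mean heights, $3/2-(-3)=9/2$, and no flow costs less.

\subsection{Comparison to earlier proofs}

The argument in \cite{mk} has three parts in addition to checking that the output
is a flow:
\begin{enumerate}
\item the cost of an arbitrary flow is rearranged as a sum over the edges;
\item each term is bounded using the total masses of $P$ and $Q$ below that edge;
\item the algorithm is shown to attain every one of these bounds.
\end{enumerate}
The shortest earlier arguments that we know are those of Kriege, Giscard and Wilson
\cite{kgw} and of Kriege, Giscard, Bause and Wilson \cite{kgbw}, both written for
assignments of unit masses. They have the same three parts. The first counts the
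pairs matched inside each subtree, and the second counts the pairs that cross each
edge. The leaf-to-root argument in \cite{peyre}, the two-phase algorithm in
\cite{mpv} and the path decomposition in \cite{sv} also work with the totals below
each edge. So do the treatments by potentials \cite{evans,mp,jk,bf}, where the
signs of these totals determine the potential. Among them, the closest to ours is
that of Bigot and Fredes \cite{bf}, who give the potential explicitly and use the
same totals to construct a minimizing flow by a different algorithm.

The proof below has none of the parts (1)--(3). It never examines how a competing
flow uses an edge, and never calculates how much mass the algorithm leaves at a
node. The heights are chosen to agree with the moves the algorithm made, so the
tightness that (3) has to establish holds by construction. The same choice verifies
the running total that the algorithm returns as the distance. In the language of
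linear programming, the argument is complementary slackness, of which only the
one-line direction is needed.

\section{Proof of correctness}\label{sec:proof}

We now state the algorithm, prove the main theorem, and then turn to the
differential abundance vector and the running time.

\subsection{Definitions and algorithm}

Fix a root $\rho$. For $i\neq\rho$, let $a(i)$ be the parent of $i$, and let
$l_i\geq0$ be the length of the edge $e_i=(i,a(i))$. Number the nodes
$1,\dots,|T|$ so that each comes before its parent.

\begin{algorithm}[ht]
\caption{EMDUnifrac \cite{mk}}\label{alg}
\begin{flushleft}
\textit{Input:} $P,Q,T,\rho,l$\\
\textit{Initialization:} the matrices $M,G$, the vector $w$ and the number $W$
are zero\\
\textit{Iterations:}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,|T|$}
\STATE $M_{i,i}=\min(P_i,Q_i)$
\STATE $G_{i,i}=P_i-Q_i$
\WHILE{there are $j,k$ with $G_{i,j}>0>G_{i,k}$}
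\STATE $M_{j,k}=\min(G_{i,j},-G_{i,k})$
\STATE $G_{i,j}=G_{i,j}-M_{j,k}$ and $G_{i,k}=G_{i,k}+M_{j,k}$
\STATE $W=W+(w_j+w_k)M_{j,k}$
\ENDWHILE
\IF{$i\neq\rho$}
\STATE $G_{a(i),\cdot}=G_{a(i),\cdot}+G_{i,\cdot}$
\STATE $\DA(e_i)=l_i\sum_t G_{i,t}$
\STATE $w_t=w_t+l_i$ for each $t$ with $G_{i,t}\neq0$
\STATE $G_{i,\cdot}=0$
\ENDIF
\ENDFOR
\end{algorithmic}
\textit{Output:} $M$, $W$ and $\DA$
\end{flushleft}
\end{algorithm}

It helps to name the objects in Algorithm \ref{alg}. Line 3 places at each node $j$
a \textit{packet}, also called $j$, of signed mass $P_j-Q_j$. The entry $G_{i,j}$
is its current mass while it is at node $i$, and a packet of mass zero is
discarded. Lines 5--7 \textit{match} a positive packet with a negative one: both
masses move toward zero, and at least one reaches it. Hence the inner loop
terminates and no pair is matched twice. Lines 10--13 carry the remaining packets
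to the parent, and $w_j$ records the distance that packet $j$ has been carried. The
stopping rule in line 4 says that
\begin{equation}\label{eq:sign}
\textit{the packets remaining at a node after its matches all have the same sign.}
\end{equation}

Our listing differs from the one printed in \cite{mk} in three small ways. There,
lines 12 and 13 appear in the opposite order, a misprint that would keep $w$ and
$W$ at zero. We skip lines 10--13 at the root, which has no parent. Finally,
\cite{mk} runs through the pairs $j,k$ with two nested loops. That is one way of
executing line 4, since a visited pair never qualifies again and a visit to an
already discarded packet changes nothing. We allow the pairs to be chosen in any
order.

\subsection{Proof of correctness}

We begin with the conservation of mass.

\begin{lemma}\label{lem:flow}
The matrix $M$ returned by Algorithm \ref{alg} is a flow.
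\end{lemma}

\begin{proof}
Packet $j$ plays no part before iteration $j$, so we may regard lines 2 and 3 as
executed for all nodes at the start. If $g_j$ is the current mass of packet $j$,
then at that point
\[
P_j-\sum_k M_{j,k}=\max(g_j,0),\qquad
Q_j-\sum_k M_{k,j}=\max(-g_j,0),\qquad
\sum_j g_j=0 .
\]
A match preserves these equations, since it adds some $m>0$ to $M_{j,k}$ and moves
$g_j>0$ and $g_k<0$ toward zero by $m$. At the end, all remaining packets are at
the root and have the same sign by \eqref{eq:sign}. Their masses sum to zero, so
every $g_j$ is zero.
\end{proof}

We can now prove the theorem of McClelland and Koslicki.

\begin{theorem}\label{thm:main}
Algorithm \ref{alg} returns $W=\EMD(P,Q)$ and a minimizing flow $M$.
\end{theorem}

\begin{proof}
Define heights by $f_\rho=0$ and
\[
f_i=\begin{cases}
f_{a(i)}+l_i & \text{if a positive packet is carried from $i$ to $a(i)$,}\\
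f_{a(i)}-l_i & \text{otherwise.}
\end{cases}
\]
The height changes along each edge by the length of that edge, so
$f_j-f_k\leq D_{j,k}$ for all $j,k$. By \eqref{eq:sign}, positive packets are only
ever carried down in height, and negative packets only up. Thus, when a positive
packet $j$ is matched with a negative packet $k$ at node $i$, we have $f_j=f_i+w_j$
and $f_k=f_i-w_k$, and so
\begin{equation}\label{eq:tight}
D_{j,k}\leq w_j+w_k=f_j-f_k\leq D_{j,k},
\end{equation}
where the first inequality holds because the two packets have traced a walk from
$j$ to $k$. For every flow $N$ it follows that
\begin{equation}\label{eq:chain}
W=\sum_{j,k}D_{j,k}M_{j,k}
=\sum_{j,k}(f_j-f_k)M_{j,k}
=\sum_{j,k}(f_j-f_k)N_{j,k}
\leq\sum_{j,k}D_{j,k}N_{j,k}.
\end{equation}
The first two equalities come from line 7 and \eqref{eq:tight}, the diagonal
contributing zero. The third holds because $M$ and $N$ are flows, so that both
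sides equal $\sum_j f_j(P_j-Q_j)$.
\end{proof}

This completes the proof of the main result. The meaning of the third output and
the closed formula of \cite{evans}, neither of which was used above, follow
quickly. Let $T_i$ consist of $i$ and its descendants, and put
$\Delta_i=\sum_{j\in T_i}(P_j-Q_j)$.

\begin{corollary}
For every $i\neq\rho$ and every flow $N$,
\[
\DA(e_i)=l_i\Delta_i=l_i\sum_{j\in T_i}\sum_{k\notin T_i}(N_{j,k}-N_{k,j}).
\]
Moreover, $\EMD(P,Q)=\sum_{i\neq\rho}l_i|\Delta_i|$.
\end{corollary}

\begin{proof}
Matches preserve the total mass at a node, so by induction the mass carried out of
$i$ is $\Delta_i$. This gives the first equality. For the second, write $P_j-Q_j$
as $\sum_k(N_{j,k}-N_{k,j})$ and cancel the terms with $k\in T_i$. Lastly,
telescoping $f_j$ along the path to the root gives
\[
W=\sum_jf_j(P_j-Q_j)=\sum_{i\neq\rho}(f_i-f_{a(i)})\Delta_i
=\sum_{i\neq\rho}l_i|\Delta_i|,
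\]
where the last step uses \eqref{eq:sign} and the definition of $f$.
\end{proof}

It remains to discuss complexity. Let $s=|{\rm supp}\,P|+|{\rm supp}\,Q|$. A
separate result, \cite[Theorem 4.5]{mk}, states a bound of $O(s)$. This cannot
include the cost of reading the tree: for point masses at the two ends of a path we
have $s=2$, yet the distance depends on every branch length. The bound does hold
once the tree has been prepared, as we now show by standard techniques (compare
\cite{kgbw,cole}). Arithmetic operations have unit cost, and $M$ is stored as a
list of its nonzero entries.

\begin{theorem}
Algorithm \ref{alg} makes at most $s$ matches and can be implemented in $O(|T|)$
time and space. After $T$ has been preprocessed once in $O(|T|)$ time and space,
the distance and a minimizing flow can be found in $O(s)$ time and additional space
for any $P$ and $Q$ whose supports are listed in a fixed preorder of $T$.
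\end{theorem}

\begin{proof}
There are at most $s$ nonzero packets, and each match discards at least one. At
each node, keep a linked list of the positive packets, a linked list of the
negative packets, and their total mass. Omit line 12, and in line 7 use
$w_j=D_{j,\rho}-D_{i,\rho}$ and likewise for $w_k$, with the distances to the root
computed in advance. Matching the heads of the two lists takes constant time, as
does appending the lists to those of the parent. This proves the first claim.

For the second, we use the result of Harel and Tarjan \cite{ht} that, after
$O(|T|)$ preprocessing, the lowest common ancestor of two nodes can be found in
constant time. Merge the supports into a list $v_1,\dots,v_m$ in preorder, omitting
the root, and put $v_0=\rho$. We build a smaller tree by inserting these nodes in
turn, keeping on a stack its path from $\rho$ to the latest one. Because of the
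preorder, the path from $v_t$ to $\rho$ first meets the earlier paths at the lowest
common ancestor $u$ of $v_{t-1}$ and $v_t$. Pop the nodes deeper than $u$. If $u$
is not then on top, insert it on the edge between the top node and the last node
popped, and push it. Attach $v_t$ to $u$ and push $v_t$. There are at most $2m+1$
pushes, so this takes $O(s)$ time. Give each edge the difference of the distances
of its ends from $\rho$ in $T$. The new tree has $O(s)$ nodes and the same
distances between points of the supports, so the first claim and Theorem
\ref{thm:main} apply to it.
\end{proof}

\section{Conclusion}

The correctness of EMDUnifrac rests on one feature of the algorithm, namely that
surpluses and deficits are never carried along the same edge. At the root, this
shows that the output is a flow. At every other node, it tells us how to tilt the
adjoining edge so that the flow runs downhill, and optimality is then the single
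line \eqref{eq:chain}.

The heights may also be of practical use. They can be recovered from the signs of
the differential abundance vector in one further pass over the tree. By
\eqref{eq:chain}, a flow is minimizing exactly when $f_j-f_k=D_{j,k}$ at each of
its nonzero entries. The output of one run therefore describes all of the
minimizing flows between two communities.

\end{document}
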